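# A Short Proof of the Approximation Bounds for Resilient Constrained Optimization in Complete Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the approximation bounds stated by Kaheni, Usai and Franceschelli for their resilient optimization algorithm. The setting is scalar constrained convex optimization with bounded gradients and vanishing, non-summable step sizes, on a complete $(2F+1)$-robust graph with $n$ agents and at most $F$ adversaries. The regular agents reach consensus and approach the interval spanned by the minimizers, assumed to exist, of all sums of $n-2F$ regular objectives. Both conclusions come from one inequality between order statistics. The original statement also asserts convergence to a fixed point. A five-agent example shows that this is false in general, and we prove that it is true under $2F$-redundancy.**

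**Keywords:** Distributed optimization, multi-agent systems, resilient optimization, trimmed mean.

## I. Introduction

In distributed optimization, agents with private objectives exchange estimates in order to minimize the sum of those objectives. If some agents are adversarial, the natural target for the set $V_r$ of regular agents is

$$\min_{x\in X}\sum_{i\in V_r}f_i(x),\qquad X\subseteq\mathbb R. \tag{1}$$

A standard defense is to discard extreme values before averaging. With such a filter, Sundaram and Gharesifard [2] steer the regular agents to the convex hull of their individual minimizers. Su and Vaidya [3], [4] obtain guarantees in terms of convex combinations of the regular objectives, with constraints treated in [4]. Gupta and Vaidya [5] identify $2F$-redundancy as the condition needed to solve (1) exactly.

For complete graphs, Kaheni, Usai and Franceschelli [1] introduced a trimming rule and bounded its outcome by minimizers of *unweighted* sums of $n-2F$ regular objectives. Their proof has three stages. It derives consensus from results on products of stochastic matrices and on rooted subgraphs of robust graphs. It then argues, through a case analysis of projection errors, that the states eventually become sorted by their gradients. Finally, it follows a fixed group of $n-2F$ agents with the largest states. We know of no other proof for this algorithm. A related rule for federated learning appears in [6], whose full text we have not examined.

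This paper contains:

- A proof of consensus and of the bounds of [1, Theorem 1], under the hypotheses of that theorem. It needs no matrix products, projection errors or sorting argument, and it relies on no cited result.
- An example showing that the regular states need not have a limit. This part of the statement in [1] is false if read literally, and it is the only part that we do not prove.
- A proof that, under $2F$-redundancy, the limit does exist and solves (1).

The simplification comes from choosing the $n-2F$ largest regular states *anew at every step*. Their average bounds every filtered value from time zero, whatever the order of the agents. The same bound also gives consensus.

Several ingredients are borrowed. Tracking the largest $n-2F$ states, and using the divergence of the step sizes to push them down, are ideas from the last stage of [1]. The comparison of order statistics in Lemma 1 is standard; see [7, Lemma 2]. Contraction of the range of the states goes back to approximate agreement [8], and appears with gradient perturbations in [3, Lemma 3]. Oscillation caused by slowly switching weights is described in [2].

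## II. Preliminaries

Let $V=\{1,\dots,n\}$ be the set of agents, let $F\ge0$ be an integer, and suppose $q=n-2F\ge1$.

*Definition 1:* A graph is *$r$-robust* if, of any two disjoint nonempty sets of agents, at least one contains an agent with $r$ or more in-neighbors outside that set.

We use $(2F+1)$-robustness only through its consequence

$$n>4F,\qquad\text{that is,}\qquad \rho:=2F/q<1. \tag{2}$$

Indeed, if $2\le n\le4F$, then $V$ splits into two nonempty sets of at most $2F$ agents each, which violates the definition. If $n=1$, then $F=0$.

The projection $P_X$ onto a nonempty closed interval $X$ clips its argument to $X$. Hence it is $1$-Lipschitz, and

$$P_X[u]\le\max\{b,u\}\qquad\text{for all } b\in X,\ u\in\mathbb R. \tag{3}$$

## III. Problem statement and main results

At most $F$ agents are adversarial, and the others form the set $V_r$. An adversary may send arbitrary real numbers, even different ones to different agents. We work under the assumptions of [1].

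*Assumption 1:* Each $f_i:\mathbb R\to\mathbb R$ is convex, and $X\subseteq\mathbb R$ is a nonempty closed interval, possibly unbounded.

*Assumption 2:* Each $f_i$ is differentiable, with $|f_i'|\le L$.

*Assumption 3:* The communication graph is complete.

The step sizes satisfy

$$c(k)>0,\qquad c(k)\to0,\qquad \sum_{k}c(k)=\infty. \tag{4}$$

The stronger condition $\sum_k c(k)^2<\infty$ of [1] is not needed.

---

**Algorithm 1** (from [1]). Each regular agent $i$ starts at some $x_i(0)\in X$ and repeats the following for $k=0,1,\dots$

1. Sort the own state and the $n-1$ received values as $z_1\ge\dots\ge z_n$, breaking ties arbitrarily.
2. Keep the $q$ middle entries $z_{F+1},\dots,z_{F+q}$. If the own entry is among the first $F$, replace $z_{F+1}$ by $x_i(k)$. If it is among the last $F$, replace $z_{F+q}$ by $x_i(k)$.
3. Let $v_i(k)$ be the average of the resulting $q$ numbers.
4. Set $x_i(k+1)=P_X\big[v_i(k)-c(k)f_i'(x_i(k))\big]$.

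---

Let $V_\Omega$ be the family of $q$-element subsets of $V_r$. For $\Omega\in V_\Omega$ put

$$f_\Omega=\frac1q\sum_{i\in\Omega}f_i .$$

As the statement in [1] presupposes, each $f_\Omega$ is taken to have a minimizer on $X$. Let $x_m$ and $x_M$ be the infimum and the supremum of

$$\bigcup_{\Omega\in V_\Omega}\operatorname*{argmin}_{x\in X}f_\Omega(x).$$

Minimizers need not be unique, and $x_m$ and $x_M$ may be infinite.

***Theorem 1:*** *Let Assumptions 1–3 and (4) hold, and let every $f_\Omega$ have a minimizer on $X$. Suppose that the graph is $(2F+1)$-robust and that there are at most $F$ adversaries. Then, under Algorithm 1, for all $i,j\in V_r$,*

$$\lim_{k\to\infty}|x_i(k)-x_j(k)|=0$$

*and*

$$x_m\le\liminf_{k\to\infty}x_i(k)\le\limsup_{k\to\infty}x_i(k)\le x_M .$$

*In particular, if one regular state converges to a point $\bar x$, then all do, and $x_m\le\bar x\le x_M$.*

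Section V shows that the limit $\bar x$ need not exist. It does exist when the objectives are *$2F$-redundant*, meaning that the minimizers of each $f_\Omega$ on $X$ are exactly the solutions of (1).

***Corollary 1:*** *If the hypotheses of Theorem 1 hold and the objectives are $2F$-redundant, then all regular states converge to one and the same solution of (1).*

## IV. Proof of Theorem 1

Define

$$M(k)=\max_{\Omega\in V_\Omega}\frac1q\sum_{i\in\Omega}x_i(k),\qquad m(k)=\min_{\Omega\in V_\Omega}\frac1q\sum_{i\in\Omega}x_i(k),$$

$$D(k)=\max_{i,j\in V_r}|x_i(k)-x_j(k)|.$$

Thus $M(k)$ and $m(k)$ are the averages of the $q$ largest and the $q$ smallest regular states. Both lie in $X$, and both are within $D(k)$ of every regular state.

The reflection $x\mapsto-x$ preserves the algorithm and the hypotheses. It exchanges $M$ with $-m$ and $x_M$ with $-x_m$, so only upper bounds need to be proved.

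***Lemma 1:*** *For all $i\in V_r$ and $k\ge0$, we have $m(k)\le v_i(k)\le M(k)$.*

*Proof:* Let $y_1\ge y_2\ge\cdots$ be the regular states at time $k$. At least $j$ of the entries $z_1,\dots,z_{F+j}$ in the list of agent $i$ come from regular agents. Hence $z_{F+j}\le y_j$ for $j=1,\dots,q$. In Step 2, the agent either makes no replacement, or replaces $z_{F+q}$ by a number that is no larger, or replaces $z_{F+1}$ by $x_i(k)\le y_1$. In each case $q\,v_i(k)\le y_1+\dots+y_q=qM(k)$. ■

***Lemma 2:*** *$D(k)\to0$.*

*Proof:* Take sets $\Omega$ and $\Omega'$ attaining $M(k)$ and $m(k)$. Then $|\Omega\setminus\Omega'|=|\Omega'\setminus\Omega|\le n-q=2F$. Canceling the common terms and pairing the others gives $M(k)-m(k)\le\rho D(k)$. By Lemma 1 and the Lipschitz property of $P_X$,

$$D(k+1)\le\rho D(k)+2Lc(k).$$

For any $\epsilon>0$, since $\rho<1$ and $c(k)\to0$, we eventually have $D(k+1)-\epsilon\le\rho\,(D(k)-\epsilon)$. Hence $\limsup D(k)\le\epsilon$. ■

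***Lemma 3:*** *Let $b\in X$, $\epsilon>0$ and $\delta=\min_{\Omega\in V_\Omega}f_\Omega'(b)$. For all sufficiently large $k$,*

$$M(k+1)\le\max\{\,b+2\epsilon,\ M(k)-\delta\,c(k)\,\}. \tag{5}$$

*Proof:* Let $k$ be so large that $D(k)\le\epsilon$ and $Lc(k)\le\epsilon$. By (3) and Lemma 1, every regular agent satisfies

$$x_i(k+1)\le\max\{\,b,\ M(k)-c(k)f_i'(x_i(k))\,\}. \tag{6}$$

If $M(k)<b+\epsilon$, the right side is at most $b+2\epsilon$, and (5) follows.

If $M(k)\ge b+\epsilon$, the second term attains the maximum in (6). Moreover $x_i(k)\ge M(k)-D(k)\ge b$, so $f_i'(x_i(k))\ge f_i'(b)$ by convexity. Therefore

$$x_i(k+1)\le M(k)-c(k)f_i'(b)\qquad\text{for all } i\in V_r.$$

Averaging over a set $\Omega$ that attains $M(k+1)$ gives (5). ■

**Proof of Theorem 1:** Consensus is Lemma 2. By that lemma and reflection, it remains to show that $\limsup M(k)\le x_M$. This is clear if no point of $X$ exceeds $x_M$.

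Otherwise, take $b\in X$ with $b>x_M$. Each $f_\Omega$ has a minimizer $a<b$ on $X$, and $b$ is not a minimizer, so

$$0<f_\Omega(b)-f_\Omega(a)\le f_\Omega'(b)(b-a).$$

Thus $\delta>0$ in Lemma 3. Iterating (5) from a sufficiently large time $k_0$ gives

$$M(k)\le\max\Big\{b+2\epsilon,\ M(k_0)-\delta\sum_{s=k_0}^{k-1}c(s)\Big\}.$$

The sum diverges, so $\limsup M(k)\le b+2\epsilon$. Now let $\epsilon\downarrow0$ and $b\downarrow x_M$. ■

**Proof of Corollary 1:** By redundancy, the solution set of (1) is the closed interval with endpoints $x_m$ and $x_M$. By Theorem 1 and Lemma 2, it suffices to show that $M(k)$ converges. This is immediate if $x_m=x_M$.

Otherwise, at any $b$ with $x_m<b<x_M$, every $f_\Omega'(b)$ is zero. So for each $\epsilon>0$, Lemma 3 gives

$$M(k+1)\le\max\{b+2\epsilon,\ M(k)\}\qquad\text{for all large }k. \tag{7}$$

Hence $M$ is bounded above and, by reflection, $m\le M$ is bounded below. If $M$ did not converge, we could choose $b$ and $\epsilon$ with

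$$x_m\le\liminf M(k)<b<b+2\epsilon<\limsup M(k)\le x_M .$$

Then $M(k)<b$ at arbitrarily late times, and after such a time (7) keeps $M$ at or below $b+2\epsilon$. This is a contradiction. ■

## V. Numerical example

The following instance can be solved by hand. It satisfies every hypothesis of [1, Theorem 1], yet no regular state converges.

Let $n=5$, $F=1$, $X=[-1,1]$, $c(k)=1/(k+1)$ and $x_i(0)=0$. The complete graph on five agents is $3$-robust, because the smaller of two disjoint sets has at most two members. The regular objectives are

$$f_1(x)=f_2(x)=\tfrac12(x+1)^2,\qquad f_3(x)=f_4(x)=\tfrac12(x-1)^2$$

on $X$, continued along their tangent lines outside $X$. Then $L=2$, $x_m=-1/3$ and $x_M=1/3$. Agent 5 is adversarial and sends the same value $s(k)\in\{-1,1\}$ to everyone.

Suppose that $x_1=x_2=\alpha$ and $x_3=x_4=\beta$ at time $k$, with $-1\le\alpha\le\beta\le1$. The middle entries are $\beta,\beta,\alpha$ if $s(k)=1$, and $\beta,\alpha,\alpha$ if $s(k)=-1$. Any replacement in Step 2 exchanges equal numbers. So every $v_i(k)$ equals

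$$\mu(k)=\Big(\frac12-\frac{s(k)}6\Big)\alpha+\Big(\frac12+\frac{s(k)}6\Big)\beta\in[\alpha,\beta].$$

Before projection, the new states are

$$\alpha^+=\mu(k)-c(k)(\alpha+1),\qquad \beta^+=\mu(k)-c(k)(\beta-1).$$

Since $c(k)\le1$, we have

$$-1\le(1-c(k))\alpha-c(k)\le\alpha^+\le\mu(k)\le\beta^+\le(1-c(k))\beta+c(k)\le1 .$$

Thus the projection is inactive, and the assumed form of the states persists for all $k$. Whenever $s(k+1)=s(k)=s$, substitution gives

$$\mu(k+1)-\frac s3=(1-c(k))\Big(\mu(k)-\frac s3\Big).$$

Also $|x_i(k+1)-\mu(k)|\le2c(k)$. Since $\sum_k c(k)=\infty$, holding $s$ fixed from any time onward would drive all regular states to $s/3$.

The adversary now acts in phases $\ell=1,2,\dots$. In phase $\ell$ it sends $s=(-1)^\ell$ for at least one step, and continues until all regular states are within $1/\ell$ of $s/3$. Every phase is finite. Together with Theorem 1, this gives

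$$\liminf_{k\to\infty}x_i(k)=-\tfrac13=x_m,\qquad \limsup_{k\to\infty}x_i(k)=\tfrac13=x_M$$

for every regular agent. So no limit exists, and both bounds of Theorem 1 are attained in a single run.

In [1], the existence of a limit is inferred, within the proof of Lemma 8 there, from $x_i(k+1)-x_i(k)\to0$. The example shows that this inference fails.

## VI. Conclusion

Every filtered value in Algorithm 1 lies between the averages of the $n-2F$ smallest and the $n-2F$ largest regular states. Under the hypotheses of Theorem 1, this one inequality yields both consensus and the approximation bounds of [1]. The consensus value may keep moving within those bounds, but under $2F$-redundancy it converges to an exact solution.

## References

[1] M. Kaheni, E. Usai, and M. Franceschelli, "Resilient constrained optimization in multi-agent systems with improved guarantee on approximation bounds," *IEEE Control Systems Letters*, vol. 6, pp. 2659–2664, 2022.

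[2] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Transactions on Automatic Control*, vol. 64, no. 3, pp. 1063–1076, 2019.

[3] L. Su and N. H. Vaidya, "Fault-tolerant multi-agent optimization: Part III," arXiv:1509.01864, 2015.

[4] L. Su and N. H. Vaidya, "Fault-tolerant distributed optimization (Part IV): Constrained optimization with arbitrary directed networks," arXiv:1511.01821, 2015.

[5] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," in *Proceedings of the 39th Symposium on Principles of Distributed Computing*, 2020, pp. 365–374.

[6] M. Kaheni, M. Lippi, A. Gasparri, and M. Franceschelli, "Selective trimmed average: A resilient federated learning algorithm with deterministic guarantees on the optimality approximation," *IEEE Transactions on Cybernetics*, 2024.

[7] C. Xie, O. Koyejo, and I. Gupta, "Phocas: Dimensional Byzantine-resilient stochastic gradient descent," arXiv:1805.09682, 2018.

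[8] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *Journal of the ACM*, vol. 33, no. 3, pp. 499–516, 1986.
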